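# Standard Sigmoids With Generic Parameters as Inner Functions in Kolmogorov Superpositions With Bounded Outer Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We show that the inner function in Kolmogorov's superposition formula can be an ordinary sigmoid when the outer functions are required to be bounded instead of continuous. For all but countably many real $w$, and every $n\ge2$, each bounded function on $\mathcal R^n$ has the form $f(x)=\sum_{q=0}^{2n}\Phi_q[\sum_{p=1}^n3^{-p}\tanh(w^qx_p)]$ with $\|\Phi_q\|\le\|f\|$. The same is true with $\operatorname{erf}(x_p+qa)$ in place of $\tanh(w^qx_p)$, for all but countably many $a$, although it fails for translates of $\tanh$. The result also holds for almost all weights and biases, and it extends to softplus, SiLU and GELU when arguments and parameters are nonnegative. The bounded outer functions cannot always be measurable, but for any finite set of data they can be continuous, with the same bound. The proof rests on inequalities of Ax–Schanuel type.*

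**Keywords**—Superpositions, Kolmogorov, Sigmoid functions, Ax–Schanuel inequality, Representation of bounded functions of several variables, Discrete measures.

## 1. INTRODUCTION

Throughout, $\mathcal R$ is the real line, $\mathcal Q$ is the field of rationals, and $\mathcal E=[0,1]$. We write $\|\cdot\|$ for the supremum norm of a function and for the total variation of a measure. The transcendence degree of a field extension is denoted by $\operatorname{td}F/K$.

Following Sprecher (1993), Katsuura and Sprecher (1994) write the theorem of Kolmogorov (1957) for continuous $f:\mathcal E^n\to\mathcal R$ as

$$f(x)=\sum_{q=0}^{2n}\Phi_q(\xi_q(x)),\qquad \xi_q(x)=\sum_{p=1}^n\lambda_p\psi(x_p+qa).\tag{1}$$

Their function $\psi$ does not depend on $n$. It is a limit of ever longer sums of sigmoids, and stopping at a finite stage gives an approximation of the kind found by Kůrková (1992). We ask whether an exact formula is possible with no limit at all, so that $\psi$ is a single sigmoid of the sort used in actual networks.

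For continuous $\Phi_q$ the answer is no. Fixed inner functions can be Lipschitz (Fridman, 1967), but they cannot be continuously differentiable (Vitushkin & Henkin, 1967). This was a main reason for Girosi and Poggio (1989) to call the theorem irrelevant to networks. We prove that the answer becomes yes, with the same $2n+1$ terms, when the $\Phi_q$ need only be bounded.

Let $\sigma$ be one of the following six activation functions, and let $X$ be the set listed with it:

$$\tanh z,\qquad \frac1{1+e^{-z}},\qquad \operatorname{erf}z;\qquad\qquad X=\mathcal R,$$

$$\log(1+e^z)\ \text{(softplus)},\quad \frac z{1+e^{-z}}\ \text{(SiLU)},\quad \frac z2\Big(1+\operatorname{erf}\frac z{\sqrt2}\Big)\ \text{(GELU)};\qquad X=[0,\infty).$$

Let $\{\lambda_p\}$ be a sequence of real numbers, rational in the case of softplus, such that

$$\sum\delta_p\lambda_p\ne0\quad\text{for every finite choice of }\delta_p\in\{0,\pm1,\pm2\},\text{ not all zero}.\tag{2}$$

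Condition (2) holds for $\lambda_p=3^{-p}$ and for every integrally independent sequence.

**THEOREM 1.** *For $n\ge2$ and $q=0,\dots,2n$ let*

$$\xi_q(x)=\sum_{p=1}^n\lambda_p\,\sigma(\ell_{pq}(x_p)),$$

*where the affine maps $\ell_{pq}$ are chosen in one of three ways:*

*(a) $\ell_{pq}(v)=w^qv$, with $w\in X$ outside a countable set that does not depend on $n$;*

*(b) $\sigma$ is erf or GELU, and $\ell_{pq}(v)=v+qa$, with $a\in X$ outside a countable set that does not depend on $n$;*

*(c) $\ell_{pq}(v)=w_{pq}v+b_{pq}$, with the vector of parameters $w_{pq},b_{pq}\in X$ outside a set of Lebesgue measure zero.*

*Then every function $f:X^n\to\mathcal R$ can be written as $f=\sum_{q=0}^{2n}\Phi_q\circ\xi_q$ with functions $\Phi_q:\mathcal R\to\mathcal R$, not necessarily continuous. If $f$ is bounded, they can be chosen with $\|\Phi_q\|\le\|f\|$. The exceptional sets do not depend on $f$.*

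Case (b) contains formula (1) itself with $\psi=\operatorname{erf}$. Case (c) says that a first layer of $n(2n+1)$ ordinary neurons, wired as in (1), works with probability one when its parameters are drawn from a density. Two consequences involve no discontinuous functions. In both, the $\xi_q$ are those of Theorem 1.

**COROLLARY 1.** *Let $\sigma_0:\mathcal R\to\mathcal E$ be continuous, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For every $N$, any values in $[-1,1]$ at any $N$ distinct points of $X^n$ are interpolated by a sum $\sum_q\Phi_q\circ\xi_q$ in which $\|\Phi_q\|\le1$ and each $\Phi_q$ is a sum of at most $N$ terms $b\,\sigma_0(cy+d)$.*

**COROLLARY 2.** *Let $\mu$ be a purely atomic finite signed measure on $X^n$, with images $\xi_q\mu$ on the line. Then*

$$\|\mu\|\le\sum_{q=0}^{2n}\|\xi_q\mu\|.\tag{3}$$

*In particular, a finite multiset in $X^n$ of any size is determined by the $2n+1$ sorted lists of its values under the $\xi_q$.*

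In cases (a) and (b), one real parameter has to serve configurations of every size. Smoothness and a generic choice of parameters do not ensure this, and the restriction on $\sigma$ in case (b) cannot simply be dropped:

**THEOREM 2.** *Let $n\ge2$ and $\xi_q(x)=\sum_p\lambda_p\tanh(x_p+b_{pq})$ for $q=0,\dots,m$. Whatever $m$ and the shifts $b_{pq}$ may be, some bounded function on $\mathcal E^n$ is not of the form $\sum_q\Phi_q\circ\xi_q$ with bounded $\Phi_q$.*

Sternfeld (1978) related the representation of bounded functions to inequalities such as (3). He later showed by examples that it is a weaker property than the representation of continuous functions (Sternfeld, 1986). Versions of formula (1) for bounded or arbitrary $f$ appear in Ismailov (2023), Ismayilova and Ismailov (2024), and Dzhenzher (2026). These are deduced from continuous versions, so they inherit nonsmooth inner functions.

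Corollary 2 has no counterpart for linear projections. The number of these needed for $N$ points grows at least like $(n-1)\log N$ (Dym et al., 2025). The injective maps on multisets that Amir et al. (2023) build from analytic activations use $2Nn+1$ neurons.

Theorem 1 is an existence theorem. Its proof uses the axiom of choice and names no admissible value of $w$ or $a$. The bounded outer functions cannot in general be measurable, even when $f$ is a monomial on $\mathcal E^n$ (see the Remark in Section 4).

Kolmogorov's proof uses one family of intervals for each $q$, arranged so that a point lies in a gap of at most one family. We find a similar structure in the linear relations among the values of $\sigma$. Section 2 bounds the number of such relations. Section 3 turns this bound into a system of fractional gaps, and Section 4 runs Kolmogorov's iteration with them. The idea of obtaining a derivation from a generic real parameter, in order to apply the theorem of Ax (1971), is taken from Bays, Kirby, and Wilkie (2010).

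## 2. THE DERIVATIONS AND THE RELATIONS

Theorem 1 is unaffected if we rescale the argument of $\sigma$ by a positive factor or apply an invertible affine map to its values. We may therefore assume that $\sigma$ is one of

$$\text{type I:}\quad\tanh z,\quad z(1+\tanh z),\quad\log\frac{1+e^{2z}}2;\qquad\quad\text{type II:}\quad\operatorname{erf}z,\quad z(1+\operatorname{erf}z).$$

Now $\sigma(0)=0$, and $\sigma$ is odd whenever $X=\mathcal R$.

Let $t=(t_1,\dots,t_s)$ list the parameters: $w$ in case (a), $a$ in case (b), and all $w_{pq},b_{pq}$ in case (c). Let $\Lambda$ be the set of maps $\ell_{pq}$. In cases (a) and (b) we include every $q\ge0$, so that neither $t$ nor $\Lambda$ depends on $n$.

A *derivation* is an additive map $D:\mathcal R\to\mathcal R$ with $D(xy)=xDy+yDx$. The next two lemmas are proved in Section 5.

**LEMMA 1.** *For every $t\in\mathcal R^s$ outside a null set, which is countable if $s=1$, there are derivations $D_1,\dots,D_s$ with the following properties: $D_it_j=\delta_{ij}$; each $D_i$ vanishes at $\sqrt\pi$ and at every $\lambda_p$; and $D_i(g(x))=g'(x)D_ix$ for $g=\exp$, $g=\operatorname{erf}$, and all real $x$.*

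This is the only condition that we place on $t$. Fix the $D_i$ and put

$$C=\{x\in\mathcal R:D_1x=\dots=D_sx=0\},\qquad K=C(t_1,\dots,t_s).$$

The field $C$ is closed under $\exp$ and $\operatorname{erf}$, and it contains every real number algebraic over it. The $t_j$ are algebraically independent over $C$. The maps in $\Lambda$ thus have nonzero slopes and coefficients in $K$, and for fixed $p$ the maps $\ell_{pq}$ are distinct.

**LEMMA 2.** *(i) If $z_1,\dots,z_k$ are linearly independent over $\mathcal Q$ modulo $C$, then*
$$\operatorname{td}K(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})/K\ge k.$$
*(ii) If $z_1,\dots,z_k\notin C$ have distinct absolute values, then*
$$\operatorname{td}K(z_1,\dots,z_k,\operatorname{erf}z_1,\dots,\operatorname{erf}z_k)/K\ge k.$$

To treat both types together, we assign to each real $z$ a *class* $[z]$ in a vector space over $\mathcal Q$. For type I, $[z]$ is the image of $z$ in $\mathcal R/C$. For type II, the space has one basis vector for each positive number outside $C$. There $[z]$ is the basis vector belonging to $|z|$ if $z\notin C$, and is zero otherwise. For both types, $[z]=0$ exactly when $z\in C$.

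The family $\Lambda$ has two properties.

**(P1)** For each real $v$, at most one $\ell\in\Lambda$ has $\ell(v)\in C\setminus\{0\}$.

In cases (a) and (b), two such maps would make $w$ or $a$ algebraic over $C$. In case (c), suppose that $wv+b$ and $w'v+b'$ lie in $C$. The derivation $D$ belonging to $b$ then gives $wDv+1=0$ and $w'Dv=0$, which is impossible.

**(P2)** Let $A$ be a subfield of $\mathcal R$ containing $K$, and let $v_1,\dots,v_k$ be algebraically independent over $A$. Then the classes $[\ell(v_i)]$, for $\ell\in\Lambda$ and $i\le k$, are linearly independent modulo the span $[A]$ of the classes of elements of $A$.

For type I we are in case (a) or (c), and this holds because the slopes are linearly independent over $\mathcal Q$. For type II it holds because the numbers $|\ell(v_i)|$ are distinct and lie outside $A$.

A **relation** is a finite nonempty set $\rho\subset\Lambda\times\mathcal R$ with two properties. First, the numbers $z=\ell(v)$, for $(\ell,v)\in\rho$, are nonzero and have distinct absolute values; we denote their set by $Z(\rho)$. Second,

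$$\sum_{z\in Z(\rho)}c_z\,\sigma(z)=0\tag{4}$$

for some nonzero $c_z\in C$, which must be rational in the case of softplus. The *classes of* $\rho$ are the $[z]$ with $z\in Z(\rho)$.

**LEMMA 3.** *Let $\rho_1,\dots,\rho_r$ be relations, and let $M_j$ be the span of the classes of $\rho_1,\dots,\rho_j$. Suppose that $0=M_0\subsetneq M_1\subsetneq\dots\subsetneq M_r$. If $L$ is the field generated over $K$ by all $v$ occurring in these relations, then $r\le\operatorname{td}L/K$.*

*Proof.* Form $F_j$ by adjoining to $F_0=L$ the numbers $e^z$ (type I) or $\operatorname{erf}z$ (type II), for $z\in Z(\rho_1)\cup\dots\cup Z(\rho_j)$. Lemma 2 gives $\operatorname{td}F_r/K\ge\dim M_r$. The lemma therefore follows by summation once we show that

$$\operatorname{td}F_j/F_{j-1}\le d-1,\qquad d=\dim M_j/M_{j-1}.\tag{5}$$

For type II, $F_j$ is generated over $F_{j-1}$ by $d$ numbers $\operatorname{erf}z$. Equation (4) is a nontrivial linear equation for them over $F_{j-1}$, so (5) holds.

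For type I, take $d$ elements of $Z(\rho_j)$ whose classes form a basis of $M_j/M_{j-1}$. Dividing them by a suitable integer gives $y_1,\dots,y_d$ such that each $z\in Z(\rho_j)$ can be written

$$z=\mu_z+k_{z1}y_1+\dots+k_{zd}y_d,$$

with integers $k_{zi}$ and $[\mu_z]\in M_{j-1}$. The integers $\kappa_z=k_{z1}$ are not all zero. Each $e^{\mu_z}$ lies in the field $F'$ of real numbers algebraic over $F_{j-1}$.

Suppose that (5) fails. Then $e^{y_1},\dots,e^{y_d}$ are algebraically independent over $F'$. Equation (4) takes one of the forms

$$\sum_z\beta_z\tanh z=\beta\qquad\text{or}\qquad\prod_z\Big(\frac{1+e^{2z}}2\Big)^{\beta_z}=1,$$

where $\beta,\beta_z\in L$, the $\beta_z$ are nonzero, and in the second form they are integers. This is a rational equation in $e^{y_1},\dots,e^{y_d}$ over $F'$, so it is an identity. Substituting $e^{y_1+\zeta}$ for $e^{y_1}$ gives

$$\sum_z\beta_z\tanh(z+\kappa_z\zeta)=\beta\qquad\text{or}\qquad\prod_z\Big(\frac{1+e^{2(z+\kappa_z\zeta)}}2\Big)^{\beta_z}=1\tag{6}$$

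for all real $\zeta$, and hence as an identity of meromorphic functions.

Choose $z$ with $|\kappa_z|$ largest, and put $\zeta_0=(i\pi/2-z)/\kappa_z$. Then $1+e^{2(z+\kappa_z\zeta_0)}=0$. Suppose that the same equation holds for $z'\in Z(\rho_j)$. Comparing imaginary parts of the exponents shows that $\kappa_{z'}/\kappa_z$ is an odd integer, hence $\pm1$. Comparing real parts then gives $z'=\pm z$, so $z'=z$. Thus exactly one term of the sum in (6) has a pole at $\zeta_0$, or exactly one factor of the product has a zero or pole there. This contradiction proves (5). ∎

## 3. THE CONSTRUCTION OF THE GAPS

The number $\gamma(\ell,v)$ in the next lemma measures the extent to which $v$ lies in a gap for the map $\ell$.

**LEMMA 4.** *There is a function $\gamma:\Lambda\times\mathcal R\to\mathcal E$ such that*

$$\sum_{\ell\in\Lambda}\gamma(\ell,v)\le1\quad\text{for every real }v,\tag{7}$$

$$\sum_{(\ell,v)\in\rho}\gamma(\ell,v)\ge1\quad\text{for every relation }\rho.\tag{8}$$

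*Proof.* Let $A_0$ be the field of real numbers algebraic over $K$. For $v\in A_0$, put $\gamma(\ell,v)=1$ if $\ell(v)\in C\setminus\{0\}$, and $\gamma(\ell,v)=0$ otherwise. By (P1), these $v$ satisfy (7). If every $v$ occurring in a relation $\rho$ lies in $A_0$, then Lemma 3 with $r=1$ forces $Z(\rho)\subset C$. Hence (8) holds for such a relation.

Now let $\mathcal F$ be a finite nonempty family of relations, each involving some $v\notin A_0$. Let $V$ be the set of all $v\notin A_0$ that occur in $\mathcal F$. Given weights $W:V\to(0,\infty)$, set $W=0$ on $A_0$. For $\rho\in\mathcal F$ and $v\in V$ define

$$W(\rho)=\sum_{(\ell,u)\in\rho}W(u),\qquad\gamma_W(\ell,v)=\max_{\rho\in\mathcal F,\ (\ell,v)\in\rho}\frac{W(v)}{W(\rho)},\qquad\Gamma_W(v)=\sum_{\ell}\gamma_W(\ell,v),$$

where an empty maximum is zero. The function $\gamma_W$ satisfies (8) on $\mathcal F$ for every $W$. We call $\Gamma_W(v)$ the *load* of $v$, and we must choose $W$ so that no load is much greater than $1$.

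*Step 1. For every $\mathcal F$ and $W$, some $v\in V$ has load at most $1$.*

List $V$ in order of nondecreasing weight. Keep each element that is transcendental over the field generated over $K$ by its predecessors. The kept elements form a nonempty transcendence basis $B$ of $K(V)/K$.

Likewise, list $\mathcal F$ in order of nondecreasing weight. Keep each relation that has a class outside the span of the classes of its predecessors. Call the kept relations $\rho_1,\dots,\rho_r$, let $P_j=W(\rho_j)$, and define $M_j$ as in Lemma 3. That lemma gives $r\le|B|$. Put

$$J_j=\{(\ell,v)\in\Lambda\times B:[\ell(v)]\in M_j\},\qquad S_j=\sum_{(\ell,v)\in J_j}W(v).$$

The set $J_0$ is empty because $B$ is disjoint from $A_0$. We claim that

$$S_j\le P_1+\dots+P_j.\tag{9}$$

Fix $\tau>0$, and let $A$ be the field of real numbers algebraic over $K(\{v\in V:W(v)<\tau\})$. The elements of $B$ of weight at least $\tau$ are algebraically independent over $A$. By (P2), the pairs in $J_j$ with $W(v)\ge\tau$ give linearly independent vectors in $(M_j+[A])/[A]$. This space is spanned by the classes of the pairs in $\rho_1,\dots,\rho_j$ with $W(v)\ge\tau$, since all their other pairs have $\ell(v)\in A$. Therefore

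$$\#\{(\ell,v)\in J_j:W(v)\ge\tau\}\le\sum_{i=1}^j\#\{(\ell,v)\in\rho_i:W(v)\ge\tau\}.$$

Integration over $\tau>0$ gives (9).

Suppose that $(\ell,v)\in\Lambda\times B$ belongs to some $\rho\in\mathcal F$. Then $(\ell,v)\in J_j\setminus J_{j-1}$ for one index $j\ge1$. The relation $\rho$ cannot precede $\rho_j$ in the list, because all its classes would then lie in $M_{j-1}$. Thus $W(\rho)\ge P_j$, and so $\gamma_W(\ell,v)\le W(v)/P_j$. Set $1/P_{r+1}=0$. Summation by parts and (9) yield

$$\begin{aligned}\sum_{v\in B}\Gamma_W(v)&\le\sum_{j=1}^r\frac{S_j-S_{j-1}}{P_j}=\sum_{j=1}^rS_j\Big(\frac1{P_j}-\frac1{P_{j+1}}\Big)\\&\le\sum_{j=1}^r(P_1+\dots+P_j)\Big(\frac1{P_j}-\frac1{P_{j+1}}\Big)=r\le|B|.\end{aligned}$$

Hence some element of $B$ has load at most $1$.

*Step 2. For every $\mathcal F$ and every $\vartheta>1$, there is a $W$ for which all loads are at most $\vartheta^2$.*

Start with $W=1$ on $V$. As long as some $v$ has load greater than $\vartheta^2$, divide the weight of one such $v$ by $\vartheta$. This divides the load of $v$ by at most $\vartheta$, and it lowers no other load. So once $v$ has been treated, its load stays above $\vartheta$.

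Suppose that the process never stops, and let $V'$ be the nonempty set of elements treated infinitely often. The weights tend to zero on $V'$ and are eventually constant on $V\setminus V'$. Let $\mathcal F'$ consist of the relations in $\mathcal F$ that involve only elements of $V'\cup A_0$. For $v\in V'$ and $\rho\in\mathcal F\setminus\mathcal F'$ we have $W(v)/W(\rho)\to0$. Eventually, then, every $v\in V'$ has load greater than $1$ when loads are computed from $\mathcal F'$ alone. In particular $\mathcal F'$ is nonempty, and it contradicts Step 1.

*Step 3. Passage to all relations.*

The space of functions $\Lambda\times\mathcal R\to\mathcal E$ is compact in the product topology. Each condition (8) defines a closed subset. So does each condition $\sum_\ell\gamma(\ell,v)\le\vartheta^2$, for $v\in\mathcal R$ and $\vartheta>1$. Any finitely many of these conditions can be met together: use the values already defined for $v\in A_0$, use $\gamma_W$ from Step 2 for $v\in V$, and use zero elsewhere. By compactness, one function meets them all. ∎

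## 4. CONSTRUCTION OF THE FUNCTIONS $\Phi_q$

For $x\in X^n$ put $\gamma_q(x)=\sum_{p=1}^n\gamma(\ell_{pq},x_p)$. For fixed $p$ the maps $\ell_{pq}$ are distinct, so (7) gives

$$\sum_{q=0}^{2n}\gamma_q(x)\le n.\tag{10}$$

We also have

$$\gamma_q(x)+\gamma_q(x')\ge1\quad\text{whenever }x\ne x'\text{ and }\xi_q(x)=\xi_q(x').\tag{11}$$

To see this, recall that $\sigma(0)=0$, and that $\sigma$ is odd if negative arguments can occur. Collect the terms of $\xi_q(x)-\xi_q(x')$ according to the absolute value $z>0$ of their arguments. The coefficient of $\sigma(z)$ is $\sum_p(\varepsilon_p-\varepsilon'_p)\lambda_p$. Here $\varepsilon_p=\pm1$ if $\ell_{pq}(x_p)=\pm z$ and $\varepsilon_p=0$ otherwise, and $\varepsilon'_p$ is defined in the same way from $x'$.

Since $x\ne x'$, we have $\varepsilon_p\ne\varepsilon_p'$ for some $z$ and some $p$. By (2), the coefficient for this $z$ is nonzero. For each $z$ with a nonzero coefficient, choose one pair $(\ell_{pq},x_p)$ or $(\ell_{pq},x'_p)$ that produces $\pm z$. The chosen pairs form a relation, and (8) gives (11).

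Let $\|f\|\le1$. With the convention $\inf\emptyset=+\infty$, define

$$\varphi_q(y)=\min\Big\{1,\ \inf\{f(x)+2\gamma_q(x):\xi_q(x)=y\}\Big\}.$$

Then $\|\varphi_q\|\le1$ and $\varphi_q(\xi_q(x))\le f(x)+2\gamma_q(x)$. If $x'\ne x$ and $\xi_q(x')=\xi_q(x)$, then (11) gives

$$f(x')+2\gamma_q(x')\ge1-2\gamma_q(x)\ge f(x)-2\gamma_q(x).$$

The numbers $1$ and $f(x)+2\gamma_q(x)$ obey the same lower bound. Hence $|\varphi_q(\xi_q(x))-f(x)|\le2\gamma_q(x)$, and by (10),

$$\Big\|f-\frac1{2n+1}\sum_{q=0}^{2n}\varphi_q\circ\xi_q\Big\|\le\frac{2n}{2n+1}.\tag{12}$$

We now iterate as in Kolmogorov (1957). Let $f_0=f$ be any bounded function. Given $f_{r-1}$, inequality (12) and scaling provide functions $\varphi_q^r$ and a remainder $f_r=f_{r-1}-\sum_q\varphi_q^r\circ\xi_q$ with

$$\|\varphi_q^r\|\le\frac{\|f_{r-1}\|}{2n+1},\qquad\|f_r\|\le\frac{2n}{2n+1}\|f_{r-1}\|.$$

The series $\Phi_q=\sum_{r\ge1}\varphi_q^r$ converge uniformly. They satisfy $f=\sum_q\Phi_q\circ\xi_q$ and

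$$\|\Phi_q\|\le\frac{\|f\|}{2n+1}\sum_{r\ge0}\Big(\frac{2n}{2n+1}\Big)^r=\|f\|.$$

This proves Theorem 1 for bounded $f$.

For Corollary 2, represent the function $f(x)=\operatorname{sign}\mu(\{x\})$. Then

$$\|\mu\|=\int f\,d\mu=\sum_q\int\Phi_q\,d(\xi_q\mu)\le\sum_q\|\xi_q\mu\|,$$

where all the integrals are absolutely convergent sums. The statement on multisets follows by applying this to a difference of counting measures.

Unbounded $f$ are handled by the argument of Ismailov (2023). Consider a real vector space with basis $\{\mathbf e_{q,y}:0\le q\le2n,\ y\in\mathcal R\}$. By (3), the vectors $\sum_q\mathbf e_{q,\xi_q(x)}$, for $x\in X^n$, are linearly independent. Some linear functional therefore takes the value $f(x)$ on the vector belonging to $x$, for every $x$. Let $\Phi_q(y)$ be its value at $\mathbf e_{q,y}$. This completes the proof of Theorem 1.

For Corollary 1, extend the data by zero and apply Theorem 1. Let $y_1<\dots<y_k$ be the values of $\xi_q$ at the data points. Put $h_0=0$ and $h_i=\Phi_q(y_i)$, and replace $\Phi_q$ by

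$$\sum_{i=1}^k(h_i-h_{i-1})\,\sigma_0[c(y-y_i)+1].$$

This is the form used by Katsuura and Sprecher (1994). For large $c$ it equals $h_i$ at $y_i$, and each of its values is a convex combination of two consecutive $h_i$.

**REMARK.** A classical count of derivatives shows that the bounded $\Phi_q$ cannot always be Lebesgue measurable (compare Vitushkin & Henkin, 1967). For smooth $\Phi_q$, the partial derivatives of order at most $k$ of $\sum_q\Phi_q\circ\xi_q$ are linear combinations of the $(2n+1)(k+1)$ functions $\Phi_q^{(j)}\circ\xi_q$, $j\le k$, with fixed smooth coefficients. For large $k$ there are more partial derivatives than such functions.

On an open subset of $\mathcal E^n$ where the matrix of coefficients has constant rank, we thus obtain a nonzero linear differential operator, with smooth coefficients, that annihilates all these sums. Under the nonconstant analytic maps $\xi_q$, null sets have null preimages. By mollification, the operator therefore annihilates the sums with bounded measurable $\Phi_q$ as well, in the sense of distributions. It cannot annihilate every monomial.

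## 5. PROOFS OF THE SUPPORTING LEMMAS AND OF THEOREM 2

*Proof of Lemma 1.* Take a real vector space with one basis vector $\langle x\rangle$ for each real $x$. Let $\Xi$ be its quotient by the span of all vectors

$$\langle x+y\rangle-\langle x\rangle-\langle y\rangle,\qquad\langle xy\rangle-x\langle y\rangle-y\langle x\rangle,\qquad\langle g(x)\rangle-g'(x)\langle x\rangle,\qquad\langle c\rangle,$$

where $g\in\{\exp,\operatorname{erf}\}$ and $c\in\{\sqrt\pi,\lambda_1,\lambda_2,\dots\}$. Every linear functional on $\Xi$ gives a derivation that vanishes at these $c$ and obeys the chain rule for these $g$. So the $D_i$ exist if $\langle t_1\rangle,\dots,\langle t_s\rangle$ are linearly independent in $\Xi$.

We may assume that the $t_j$ are distinct. Suppose that the $\langle t_j\rangle$ are dependent in $\Xi$. The dependence involves finitely many real numbers, which we list as a point $x\in\mathcal R^N$ beginning with $t$. It provides functions $G_1,\dots,G_k$ of $\mathbf u\in\mathcal R^N$ that vanish at $x$, each of one of the forms

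$$u_i+u_j-u_l,\qquad u_iu_j-u_l,\qquad g(u_i)-u_l,\qquad u_i-c.$$

A nonzero combination of $du_1,\dots,du_s$ lies in the span of their differentials at $x$. After discarding some of the $G_j$, we may assume that these differentials are independent.

The points at which all $G_j$ vanish and have independent differentials form an analytic manifold. The point $x$ is critical for the projection of this manifold onto the first $s$ coordinates, so $t$ is a critical value. Only countably many manifolds arise in this way. For each, the critical values form a null set by Sard's theorem. If $s=1$ they form a countable set, because a real analytic function has only countably many critical values (Souček & Souček, 1972). ∎

Part (i) of Lemma 2 is a form of the theorem of Ax (1971). We recall its proof because part (ii) builds on it. Part (ii) is in the spirit of the general Ax–Schanuel theorems for differential equations (Blázquez-Sanz et al., 2021), and we prove it directly.

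*Proof of Lemma 2.* Let $\Omega$ be the space of Kähler differentials of the field $\mathcal R$ over $C$. Its dual is the space of derivations vanishing on $C$. For a subfield $F$ finitely generated over $C$, the span of $dF$ has dimension $\operatorname{td}F/C$. We use the following result (Rosenlicht, 1976, Proposition 4):

> If $c_1,\dots,c_m\in C$ are linearly independent over $\mathcal Q$, the $u_j$ are nonzero, and $\sum c_j\,du_j/u_j+dv=0$, then $v$ and all $u_j$ are algebraic over $C$.

The Lie derivative along a derivation $D$ is $\mathcal L_D=i_Dd+d\,i_D$, where $i_D$ denotes contraction. It satisfies $\mathcal L_D(h\omega)=(Dh)\omega+h\mathcal L_D\omega$. Call $\omega\in\Omega$ *invariant* if $\omega(D_i)=0$ and $\mathcal L_{D_i}\omega=0$ for all $i$.

Two facts follow. First, a minimal linear dependence among invariant forms, normalized to have one coefficient equal to $1$, has all its coefficients in $C$; this is seen by applying the $\mathcal L_{D_i}$. Second, $dt_1,\dots,dt_s$ are independent modulo the span of the invariant forms, since $dt_j(D_i)=\delta_{ij}$. Hence, for $F\supset K$,

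$$\operatorname{td}F/K\ge k\quad\text{if the span of }dF\text{ contains }k\text{ independent invariant forms}.\tag{13}$$

(i) The form $\eta(z)=d(e^z)/e^z-dz$ is closed and vanishes on each $D_i$, so it is invariant. It depends $\mathcal Q$-linearly on $z$ and is zero for $z\in C$.

Suppose that $\eta(z_1),\dots,\eta(z_k)$ are dependent. Then they are dependent over $C$. Expanding the coefficients in a basis over $\mathcal Q$ gives $\sum c_j\eta(y_j)=0$, where the $c_j\in C$ are independent over $\mathcal Q$ and some $y_j$ is a nontrivial rational combination of the $z_i$. By the quoted result, $e^{y_j}\in C$. The chain rule then gives $y_j\in C$, contrary to the hypothesis. So the forms $\eta(z_i)$ are independent, and (13) applies.

(ii) Put

$$u_i=\frac2{\sqrt\pi}e^{-z_i^2},\qquad E_i=\operatorname{erf}z_i,\qquad\eta_i=\eta(-z_i^2)=\frac{du_i}{u_i}+2z_i\,dz_i,\qquad\theta_i=dE_i-u_i\,dz_i-E_i\eta_i.$$

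Each $\theta_i$ vanishes on all $D_j$, and direct calculation gives $d\theta_i=\eta_i\wedge\theta_i$. Thus $\theta_i$ is invariant.

Let $H$ be the span of the $\eta_i$. By the proof of (i), its dimension $l$ equals the dimension over $\mathcal Q$ of the span of the $z_i^2$ modulo $C$. Adjoining the $u_i$ to a field containing $C$ therefore raises its transcendence degree by at most $l$. If the $\theta_i$ are independent modulo $H$, then (13) gives $\operatorname{td}K(z,u,E)/K\ge k+l$, and (ii) follows.

Suppose instead, after renumbering, that $\theta_1,\dots,\theta_r$ is a minimal dependent set modulo $H$. Then

$$\sum_{i=1}^rc_i\theta_i=\omega,\tag{14}$$

where $c_i\in C\setminus\{0\}$ and $\omega$ is a $C$-linear combination of the $\eta_i$. Since $\omega$ is closed, differentiation gives $\sum_ic_i\,\eta_i\wedge\theta_i=0$.

Contracting this with any derivation $\Delta$ over $C$ shows that $\sum_ic_i\eta_i(\Delta)\theta_i\in H$. By minimality, $\eta_i(\Delta)=\eta_1(\Delta)$ for $i\le r$. As $\Delta$ is arbitrary, $\eta_i=\eta_1$. Writing $y=z_1^2$, we obtain

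$$z_i^2=y+\alpha_i\qquad(i\le r),$$

with distinct $\alpha_i\in C$ and $\alpha_1=0$. Consequently $\beta_i=c_iu_i/u_1\in C\setminus\{0\}$. We also obtain $\eta_1\wedge\omega=0$. Since $y\notin C$, we have $\eta_1\ne0$. So $\omega=c\,\eta_1$, and $c\in C$ by invariance.

Set $g=(c+\sum_ic_iE_i)/u_1$ and $h=\sum_i\beta_iz_i$. Equation (14) becomes

$$dg=g\,dy+dh.\tag{15}$$

The number $h$ is algebraic over $C(y)$. Hence $dg$ is a multiple of $dy$, and $g$ is algebraic over $C(y)$ too. Since $y$ is transcendental over $C$, we may regard $g,z_1,\dots,z_r$ as algebraic functions of a complex variable $y$. They are meromorphic on a compact connected Riemann surface, where (15) holds.

Over finite values of $y$, the forms $dy$ and $dh$ are regular. At a pole of $g$, the left side of (15) would then have a pole of higher order than the right side. So $g$ has no poles there. Over $y=\infty$ we have $dg/dy=O(|g/y|)$ and $dh/dy=O(|y|^{-1/2})$, so (15) forces $g\to0$. It follows that $g=0$, and therefore

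$$0=\frac{dh}{dy}=\sum_{i=1}^r\frac{\beta_i}{2z_i}.$$

Over $y=0$ the first term has a pole and the others do not. This contradiction completes the proof. ∎

*Proof of Theorem 2.* Suppose that every bounded function has a representation with bounded outer functions. The open mapping theorem and the argument for Corollary 2 then give a constant $c$ such that

$$\|\mu\|\le c\sum_{q=0}^m\|\xi_q\mu\|\tag{16}$$

for every finitely supported $\mu$ on $\mathcal E^n$.

Fix $x_3,\dots,x_n$, and use the coordinates $U=1/(e^{2x_1}-e)$ and $V=1/(e^{2x_2}-e)$. Points with $|U|$ and $|V|$ large correspond to points near the center of $\mathcal E^2$. The function $\tanh(x+b)$ is fractional linear in $e^{2x}$, and $\lambda_1,\lambda_2\neq0$. Hence

$$\xi_q=\frac1{A_q(U)}+\frac1{B_q(V)}+\text{constant},$$

with nonconstant affine functions $A_q$ and $B_q$. Thus $\xi_q$ is preserved by the involution

$$\iota_q(U,V)=\big(A_q^{-1}B_q(V),\ B_q^{-1}A_q(U)\big).$$

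Let $G$ be the group generated by the $\iota_q$. Its elements act by an affine map in each coordinate, possibly followed by an exchange of the two coordinates. Put $\chi(g)=-1$ if $g$ exchanges them, and $\chi(g)=1$ otherwise.

The group $G$ is solvable, hence amenable. By Følner's criterion, for each $\varepsilon>0$ there is a finite nonempty $F\subset G$ such that, for every $q$, at most $\varepsilon|F|$ elements $g\in F$ have $\iota_qg\notin F$. Choose a point $P$ with large coordinates, off finitely many lines, so that the points $gP$ for $g\in F$ are distinct and correspond to points of $\mathcal E^n$.

Let $\mu$ have mass $\chi(g)$ at $gP$ for each $g\in F$. Then $\|\mu\|=|F|$. Whenever $g$ and $\iota_qg$ both lie in $F$, their masses cancel in $\xi_q\mu$. Hence $\|\xi_q\mu\|\le\varepsilon|F|$, which contradicts (16) for small $\varepsilon$. ∎

## NOMENCLATURE

| Symbol | Meaning |
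|---|---|
| $\mathcal R$, $\mathcal Q$, $\mathcal E$ | real line, rational numbers, interval $[0,1]$ |
| $X$ | $\mathcal R$ or $[0,\infty)$, according to the activation $\sigma$ |
| $\Lambda$ | set of affine maps $\ell_{pq}$ |
| $C$ | field on which the derivations $D_1,\dots,D_s$ vanish |
| $K$ | field generated over $C$ by the parameters $t$ |
| $[z]$ | class of the real number $z$ |
| $\rho$, $Z(\rho)$ | a relation and its set of arguments |
| $\gamma$ | gap function of Lemma 4 |
| $\xi_q\mu$ | image of the measure $\mu$ under $\xi_q$ |
| $\operatorname{td}$ | transcendence degree |
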